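\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\algo}[1]{\textsc{Algorithm~#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Spr}{\mathcal{S}_{pr}}
\newcommand{\Epr}{E_{pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Power of Preemption\\ in the Multiprocessor Speed-scaling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A set of $n$ jobs with release dates, deadlines and works has to be executed on $m$ identical processors,
each of which draws power $s^{\alpha}$ at speed $s$, for a constant $\alpha>1$.
The \emph{power of preemption} is the worst ratio between the minimum energy of a non-preemptive schedule
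and the minimum energy of a schedule with preemptions and migrations.
It is known to be $\Omega(n^{\alpha-1})$ for $m=1$ and at most $m^{\alpha}n^{(\alpha-1)/m}$ in general.
We prove that for every fixed $m$ it is
\[
\Theta\big(n^{1/(\gamma^m-1)}\big), \qquad \text{where } \gamma=\frac{\alpha}{\alpha-1},
\]
so the true exponent decreases exponentially with $m$.
The decrease stops after a doubly logarithmic number of processors:
if $N=n/m\geq 16$ and $m \geq 2\log_{\gamma}\log N$, then the power of preemption is $\Theta((\log N/\log\log N)^{\alpha-1})$.
For every remaining $m$ we determine it up to a factor polylogarithmic in its own value.
We obtain corresponding bounds in terms of the ratio of the largest to the smallest work.
The upper bounds are achieved in expectation by a randomized polynomial-time algorithm.
As an application, we get an expected approximation ratio of $1+\eps$ for the non-preemptive problem, in time polynomial in the input size and $1/\eps$,
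whenever $m \geq C\eps^{-2}\log(\eps^{-1}\log N)$ for a constant $C$ depending on $\alpha$.
\end{abstract}

\section{Introduction}

A speed-scalable processor can trade time for energy: running at speed $s$ costs $s^{\alpha}$ per unit of time, where $\alpha>1$ is a constant.
In the problem introduced by Yao et al.~\cite{Yao95}, every job $J_j$ has a work $w_j$, a release date $r_j$ and a deadline $d_j$,
and all jobs have to be completed on time with minimum energy.
If jobs may be interrupted and moved between processors, then an optimal schedule on $m$ identical processors can be found in polynomial time.
If every job has to run in one piece, then the problem is strongly $\mathcal{NP}$-hard.
It is therefore natural to start from an optimal preemptive schedule and to ask how much energy it costs to remove its preemptions.

Bampis, Lucarelli and Nemparis~\cite{BLN12} showed that the cost is a constant factor for two families of instances:
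\emph{agreeable} instances, whose release dates and deadlines come in the same order,
and \emph{clique} instances, whose jobs are all active at a common time.
They also showed that for general instances on one processor the factor can be $\Omega(n^{\alpha-1})$.
Their example has one long job and many short ones, and it becomes harmless as soon as a second processor is available.
This raises the question of how the loss depends on the number of processors.
We answer this question for general instances.

\subsection{Related work}

The preemptive problem was solved in \cite{Yao95} for one processor, and for several processors with migration in \cite{Albers11,Angel12,Bingham08}.
Forbidding only migration costs a constant factor.
Greiner et al.~\cite{Greiner09} bounded this factor by a Bell number.
Megow and Zondervan~\cite{Megow26} recently proved that doubling the speeds always suffices, which gives the bound $2^{\alpha-1}$.

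The work closest to ours is that of Bampis, Kononov, Letsios, Lucarelli and Nemparis~\cite{BKLLN15}, which continues \cite{BLN12}.
Let $\Delta=w_{\max}/w_{\min}$ be the ratio of the largest to the smallest work.
They compute non-preemptive schedules whose energy is within a factor $(1+\Delta)^{\alpha}$ of the preemptive optimum on one processor,
and within a factor $m^{\alpha}n^{(\alpha-1)/m}$ of it on $m$ processors.
We know of no later improvement of the exponent $(\alpha-1)/m$.

Other algorithms use lower bounds that are stronger than the preemptive optimum.
For one processor, Antoniadis and Huang~\cite{Antoniadis12} proved strong $\mathcal{NP}$-hardness and gave a constant approximation ratio,
which was improved in \cite{BKLLS13,CohenAddad14,BLL14}.
For several processors, Cohen-Addad et al.~\cite{CohenAddad14} and Bampis et al.~\cite{BLL14} obtained ratios of $O(\Delta^{\alpha})$.
Quasi-polynomial time approximation schemes were given by Huang and Ott~\cite{Huang14} for laminar instances on one processor,
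and announced by Im and Shadloo~\cite{Im16} for the general problem.

Nested time windows are also the main difficulty in non-preemptive machine minimization.
There, Chuzhoy et al.~\cite{Chuzhoy04} proved an integrality gap of $\Theta(\log n/\log\log n)$ for the natural relaxation,
and Yaw~\cite{Yaw26} recently improved their approximation ratio.
Our grouping of jobs according to the number of windows nested in their own is related to the decompositions in \cite{BKLLN15} and \cite{Yaw26}.

\subsection{Our contribution}

Let $\rho(n,m,\Delta)$ be the supremum of the ratio between the optimal non-preemptive and the optimal preemptive energy,
over all instances with $m$ identical processors, at most $n$ jobs and $w_{\max}/w_{\min}\leq\Delta$. We allow $\Delta=\infty$.
Logarithms without a base are binary, and we put
\[
\beta=\alpha-1,\qquad \gamma=\frac{\alpha}{\alpha-1},\qquad \theta_m=\frac{1}{\gamma^m-1},\qquad
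N=\max\Big\{16,\ \min\Big\{\frac{n}{m},\Delta\Big\}\Big\}.
\]
Hidden constants depend only on $\alpha$, unless we say otherwise.

\begin{theorem}\label{thm:main}
Let $\rho=\rho(n,m,\Delta)$ and $\Phi=N^{\theta_m}(\log N)^{\beta}$.
\begin{enumerate}
\item[(a)] For all $n$, $m$ and $\Delta$, we have $\rho=O(\Phi)$ and $\rho=\Omega\big(\Phi/(\log\Phi)^{2\beta}\big)$.
\item[(b)] For every fixed $m$, we have $\rho=\Theta(N^{\theta_m})$. Here the constant of the upper bound also depends on $m$.
\item[(c)] If $m\geq 2\log_{\gamma}\log N$, then $\rho=\Theta\big((\log N/\log\log N)^{\beta}\big)$.
\end{enumerate}
A randomized polynomial-time algorithm always returns a feasible non-preemptive schedule and achieves these upper bounds in expectation.
\end{theorem}

The exponent $\theta_m$ is smaller than $(\alpha-1)/m$ for every $m\geq2$. For $\alpha=2$, it is $1/(2^m-1)$ instead of $1/m$.
On the other hand, part (c) shows that no number of processors gives a bound independent of $N$, in contrast to the cost of forbidding migration.

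The transformations of \cite{BLN12} accelerate all jobs by a common factor.
For general instances, such an argument cannot improve on the exponent $(\alpha-1)/m$ (Proposition~\ref{prop:uniform}).
We use the processors in a very unequal way instead.
The first one executes almost all jobs with a moderate acceleration, and it rejects each job with a small probability.
The second one receives only the rejected jobs, so it can afford a much larger acceleration, and this makes its own rejections much rarer.
The accelerations grow doubly exponentially from one processor to the next.
Passing collisions on in this way is reminiscent of multilevel hashing~\cite{Broder90}.

By Theorem~\ref{thm:main}, a reserve of $O(\log\log N)$ processors is enough to remove preemptions at a polylogarithmic cost.
We use such a reserve to repair a randomized rounding, and obtain the following result.

\begin{theorem}\label{thm:scheme}
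There is a constant $C$, depending only on $\alpha$, with the following property.
Given $\eps\in(0,1]$ and an instance with $m\geq C\eps^{-2}\log(\eps^{-1}\log N)$ processors,
a randomized algorithm finds a non-preemptive schedule on these processors whose expected energy is at most $1+\eps$ times the non-preemptive optimum.
Its running time is polynomial in the input size and $1/\eps$.
\end{theorem}

Section~\ref{section:lower} contains the lower bounds.
The algorithm of Theorem~\ref{thm:main} is built in Sections~\ref{section:sieve} to~\ref{section:general},
and Theorem~\ref{thm:scheme} is proved in Section~\ref{section:many}.
Table~\ref{tbl:results} compares our bounds with the earlier ones.

\begin{table}[htb]
\begin{center}
\begin{small}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Processors & Previous bounds & Our bounds\\
\hline\hline
\multicolumn{3}{|c|}{Power of preemption}\\
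\hline
$m=1$ & $\Theta(n^{\beta})$ and $O(\Delta^{\alpha})$ \cite{BLN12,BKLLN15} & $\Theta(N^{\beta})$\\
fixed $m$ & $O(n^{\beta/m})$ \cite{BKLLN15} & $\Theta(N^{1/(\gamma^m-1)})$\\
$m\geq2\log_\gamma\log N$ & $m^{\alpha}n^{\beta/m}$ \cite{BKLLN15} & $\Theta((\log N/\log\log N)^{\beta})$\\
any $m$ & $m^{\alpha}n^{\beta/m}$ \cite{BKLLN15} & $O(\Phi)$ and $\Omega(\Phi/(\log\Phi)^{2\beta})$\\
\hline
\multicolumn{3}{|c|}{Approximation ratio in polynomial time}\\
\hline
$m\geq C\eps^{-2}\log(\eps^{-1}\log N)$ & $m^{\alpha}n^{\beta/m}$ \cite{BKLLN15}, $O(\Delta^{\alpha})$ \cite{CohenAddad14,BLL14} & $1+\eps$ in expectation\\
\hline
\end{tabular}
\end{small}
\caption{Results for general instances on identical processors.}
\label{tbl:results}
\end{center}
\end{table}

\subsection{Notation and Preliminaries}

Time intervals are half-open. The \emph{active interval} of $J_j$ is $A_j=[r_j,d_j)$, and $|I|$ is the length of an interval $I$.
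We write $\Epr(\I)$ and $E^*(\I)$ for the optimal preemptive and non-preemptive energy of an instance $\I$. Preemptive schedules may use migration.

By convexity, we may assume that every job runs at a constant speed.
If $J_j$ is executed for a total time $p$, then it consumes energy $w_j^{\alpha}/p^{\beta}$.
Hence dividing its execution time by $s$ multiplies its energy by $s^{\beta}$.
We also use McNaughton's rule~\cite{McNaughton59}:
processing times that are at most $|I|$ each and at most $m|I|$ in total can be scheduled preemptively in $I$ on $m$ processors.

Finally, since $\gamma=1+1/\beta$, we have
\begin{equation}\label{eqn:sum}
\sum_{c=0}^{m-1}\gamma^c=\frac{\beta}{\theta_m},\qquad\text{and in particular}\qquad m\theta_m\leq\beta .
\end{equation}

\section{Lower Bounds}
\label{section:lower}

We start with the reason why the jobs cannot all be accelerated equally.

\begin{proposition}\label{prop:uniform}
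For all integers $m\geq1$ and $b\geq2$, there is an instance with at most $2b^m$ jobs such that every non-preemptive schedule on $m$ processors
runs some job more than $b/4$ times faster than the optimal preemptive schedule does.
\end{proposition}
\begin{proof}
For $i=0,\ldots,m$, cut $[0,1)$ into $b^i$ equal intervals, and give each of them a job whose work is its length.
The optimal preemptive schedule runs all jobs at speed $(m+1)/m\leq2$.
Suppose that a non-preemptive schedule uses no speed above $b/2$.
Then the execution interval of every job of level $i<m$ contains the active interval of a job of level $i+1$.
Thus $m+1$ jobs run at the same time, a contradiction.
\end{proof}

We now turn to the energy. If $N=16$, then the lower bounds of Theorem~\ref{thm:main} follow from $\rho\geq1$.
So we assume in this section that $N=\min\{n/m,\Delta\}$.

For positive integers $D$, $b$ and $\mu$, we define the \emph{tower} $\mathcal{T}(D,b,\mu)$.
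Its \emph{nodes} are intervals, and the only node of level $0$ is $[0,1)$.
Every node of level $i<D$ is cut into $b$ equal parts.
The left halves of these parts are its children, and the right halves form its \emph{private time}.
So level $i$ has $b^i$ nodes of length $\ell_i=(2b)^{-i}$. The nodes of level $D$ are the \emph{leaves}.
Each node of level $i<D$ is the active interval of $\mu$ jobs of work $\big(\ell_i^{\beta}/(\mu Db^i)\big)^{1/\alpha}$.

Choose uniformly at random a leaf, a level $i<D$, and one of the $\mu$ jobs at the ancestor of this leaf in level $i$.
Given a schedule, let $z$ be the fraction of its active interval during which this \emph{random job} is executed.
The following facts are immediate.
\begin{enumerate}
\item[(T1)] The jobs of the tower consume energy $\Ex[z^{-\beta}]$.
\item[(T2)] Executing every job throughout the private time of its node gives a preemptive schedule on $\mu$ processors.
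It has energy $2^{\beta}$ and it is idle during the leaves.
\item[(T3)] If a job runs without interruption for a fraction $z$ of its node,
then its execution interval contains at least a fraction $z-2/b$ of the children of this node.
\end{enumerate}

A single wide tower gives a bound that holds for any number of processors.

\begin{proposition}\label{prop:wide}
For every $m$, we have $\rho(n,m,\Delta)=\Omega\big((\log N/\log\log N)^{\beta}\big)$.
\end{proposition}
\begin{proof}
Let $L=\log N/\log\log N\geq2$ and $D=\lfloor L/2\rfloor$, so that $(2D)^D\leq L^L\leq N$.
The tower $\mathcal{T}(D,D,m)$ has at most $mD^D\leq n$ jobs, and its works differ by a factor of at most $(2D)^D\leq\Delta$.

Consider a non-preemptive schedule on $m$ processors.
The proper ancestors of the random leaf carry $mD$ jobs, and at most $m$ of their execution intervals can contain this leaf.
By (T3), we get $mD\cdot\Ex[z-2/D]\leq m$, that is, $\Ex[z]\leq3/D$.
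By (T1) and Jensen's inequality, the energy is at least $(D/3)^{\beta}$. By (T2), the ratio is at least $(D/6)^{\beta}$.
\end{proof}

To obtain the exponent $\theta_m$, we stack $m$ narrow towers with rapidly growing degrees.
Given positive integers $D_c$ and $b_c$ for $0\leq c<m$, we define job sets $\I_m,\I_{m-1},\ldots,\I_0$.
The set $\I_m$ consists of one job with work $1$ and active interval $[0,1)$.
For $c<m$, write $D=D_c$ and $b=b_c$.
The set $\I_c$ consists of the tower $\mathcal{T}(D,b,1)$ and of one copy of $\I_{c+1}$ in each of its $b^D$ leaves.
In a copy, time is scaled by $\ell_D$ and works are scaled by $f=\big(\ell_D^{\beta}/(2b^D)\big)^{1/\alpha}$.
Thus energies are scaled by $1/(2b^D)$.

By (T2) and induction, $\I_c$ has a preemptive schedule on one processor with energy at most $2^{\beta}+\frac12 2^{\alpha}=2^{\alpha}$.
The factor $f$ and the works of the tower lie between $(4b)^{-D}$ and $1$.
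Moreover, $\I_c$ has at most $(D+1)b^D\leq(4b)^D$ times as many jobs as $\I_{c+1}$.
So both the number of jobs and the ratio $w_{\max}/w_{\min}$ of $\I_0$ are at most
\[
Q=\prod_{c=0}^{m-1}(4b_c)^{D_c}.
\]

\begin{proposition}\label{prop:stack}
Suppose that $b_c\geq2D_c$ for all $c<m$, and that $(b_{c+1}/b_c)^{\beta}\geq2b_c/D_c$ for all $c<m-1$.
Then, for every $c<m$, each non-preemptive schedule of $\I_c$ on $m-c$ processors has energy at least $\frac12(b_c/6)^{\beta}$.
\end{proposition}
\begin{proof}
We use downward induction on $c$. Fix such a schedule and write $D=D_c$ and $b=b_c$.
Call a node of the top tower \emph{covered} if it lies in the execution interval of the job of one of its proper ancestors.
The descendants of a covered node are covered. Let $\zeta$ be the fraction of leaves that are covered.

Assume first that $\zeta\geq D/b$.
The copy of $\I_{c+1}$ in a covered leaf is executed on $m-c-1$ processors, so this case cannot occur for $c=m-1$.
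For $c<m-1$, the induction hypothesis shows that these copies consume at least
\[
\frac{\zeta}{2}\cdot\frac12\Big(\frac{b_{c+1}}{6}\Big)^{\beta}\ \geq\ \frac{D}{2b}\cdot\frac12\Big(\frac{b_{c+1}}{6}\Big)^{\beta}\ \geq\ \frac12\Big(\frac b6\Big)^{\beta}.
\]

Assume now that $\zeta<D/b\leq1/2$. Let $U$ be the event that the node of the random job is not covered. Then $\Pr[U]\geq1-\zeta\geq1/2$.
The path from the root to a covered leaf has exactly one step from an uncovered to a covered node, and the path to any other leaf has none.
Summing (T3) over the $D$ levels, we get $\zeta\geq D\cdot\Ex[\mathbf{1}_U\,(z-2/b)]$.
Hence $\Ex[\mathbf{1}_U\, z]\leq3/b$ and $\Ex[z\mid U]\leq6/b$.
By (T1) and Jensen's inequality, the top tower consumes at least $\Pr[U]\cdot\Ex[z^{-\beta}\mid U]\geq\frac12(b/6)^{\beta}$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $m$, we have $\rho(n,m,\Delta)=\Omega\big(N^{\theta_m}+\Phi/(\log\Phi)^{2\beta}\big)$.
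\end{theorem}
\begin{proof}
Let $y=N^{\theta_m/\beta}$ and $\phi=y\log N$, so that $\Phi=\phi^{\beta}$.
We use the constants $q=\lceil2\gamma\rceil$ and $\kappa=4(2^{\gamma}q)^{\beta}$.
If $y<4\kappa$, then $N^{\theta_m}=O(1)$ and the theorem follows from Proposition~\ref{prop:wide}.
Otherwise, let
\[
v=\Big\lfloor\frac{y}{2\kappa}\Big\rfloor\geq2,\qquad
D=\max\Big\{1,\Big\lfloor\frac{\log N}{4(\log\phi)^2}\Big\rfloor\Big\},\qquad
D_c=\Big\lceil\frac{D}{q^c}\Big\rceil .
\]
Put $b_0=Dv$ and $b_{c+1}=\lceil b_c(2b_c/D_c)^{1/\beta}\rceil$.
The $b_c$ increase and the $D_c$ do not, so Proposition~\ref{prop:stack} applies.
It gives $E^*(\I_0)/\Epr(\I_0)=\Omega((Dv)^{\beta})$, which is the claimed bound. It remains to check that $Q\leq N$.

Let $v_c=b_c/D_c$. As $D_c\leq qD_{c+1}$, we have $v_{c+1}\leq 2qv_c(2v_c)^{1/\beta}=2^{\gamma}q\,v_c^{\gamma}$,
and so $\kappa v_{c+1}\leq(\kappa v_c)^{\gamma}$.
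Since $\kappa v_0\leq y/2$ and $\kappa\geq4$, it follows that $4b_c\leq D_c\,(y/2)^{\gamma^c}$. Therefore
\[
\log Q\ \leq\ (\log y-1)\sum_{c<m}D_c\gamma^c+\sum_{c<m}D_c\log D_c .
\]
By~(\ref{eqn:sum}), we have $\sum_{c<m}\gamma^c=\log N/\log y$. This settles the case $D=1$.

Let $D\geq2$. From $D_c\leq1+D/q^c$ we get $\sum_cD_c\gamma^c\leq\log N/\log y+2D$.
Moreover, $D_c\leq2D/q^c$ whenever $D_c>1$, so $\sum_cD_c\log D_c\leq4D\log D$.
As $yD\leq\phi$, we conclude that
\[
\log Q\ \leq\ \log N-\frac{\log N}{\log y}+2D\log y+4D\log D\ \leq\ \log N-\frac{\log N}{\log\phi}+4D\log\phi\ \leq\ \log N .
\]
\end{proof}

\section{Dyadic Jobs on a Single Processor}
\label{section:sieve}

This section describes how one processor is filled.
A \emph{dyadic interval} is a subinterval of $[0,1)$ of the form $[k2^{-i},(k+1)2^{-i})$, with $k$ and $i$ integers. Two dyadic intervals are nested or disjoint.
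We consider a set $X$ of jobs in which every $J_j$ has a dyadic \emph{window} $B_j$ and a \emph{size} $p_j\leq|B_j|$.
The set is \emph{$\lambda$-light} if, for every dyadic interval $I$, the jobs with $B_j\subseteq I$ have total size at most $\lambda|I|$.

Let $\nu_j\geq1$ be the maximum number of pairwise disjoint windows of jobs of $X$ that are contained in $B_j$.
The \emph{width} of $X$ is $\max_j\nu_j$, and the empty set has width $0$.
Removing jobs from $X$ preserves lightness and does not increase any $\nu_j$.

\algo{Sieve} receives two powers of two, $\lambda\geq1$ and $T\geq2$, a number $M\geq1$, and a $\lambda$-light set $X$ of width at most $M$.
Let $s=\lambda T$. A job and its window belong to \emph{class} $i\geq0$ if
\[
M/s^{i+1}<\nu_j\leq M/s^{i}.
\]
The \emph{cells} of class $i$ are the maximal dyadic intervals that do not strictly contain a window of class~$i$.
They partition $[0,1)$, and every window of class $i$ is a union of cells of class $i$.
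A window of a class $i'>i$ contains no window of class $i$, because $\nu_j$ is monotone under inclusion of windows. So it lies within a single cell of class $i$.

The algorithm packs $T$ copies of every job into the cells of its class, and then keeps one copy at random.
In this way, a class is unlikely to occupy any given time.

\begin{algorithm}[h!]
\algo{Sieve($X,\lambda,T,M$)}
\begin{algorithmic}[1]
\FOR {each non-empty class $i$}
\STATE Create $T$ copies of every job $J_j$ of class $i$, numbered $1,\ldots,T$, each of length $p_j/(8s)$;
\STATE In non-decreasing order of $|B_j|$, put each copy of $J_j$ into a cell $Z\subseteq B_j$ of class $i$
       such that $|Z|\geq|B_j|/(2s)$ and the copies already in $Z$ have total length at most $|Z|/4$;
\STATE Choose $t_i\in\{1,\ldots,T\}$ and $u_i\in\{0,\ldots,s-1\}$ uniformly and independently;
\STATE In every cell $Z$ of class $i$, lay out the copies numbered $t_i$ as one contiguous block that starts $u_i|Z|/(2s)$ after the beginning of $Z$;
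       let $I_j$ be the interval given to $J_j$;
\ENDFOR
\STATE Reject every job $J_j$ such that $I_j$ meets the interval of a job of a smaller class;
\RETURN the rejected jobs, and the schedule that executes every other job $J_j$ during $I_j$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sieve}
\algo{Sieve} executes the accepted jobs non-preemptively on one processor, each $J_j$ within $B_j$ and for a time $p_j/(8s)$.
The set of rejected jobs always has width at most $M/s$, and each job is rejected with probability at most $3(\log_sM)/T$.
\end{theorem}
\begin{proof}
We first show that Line~3 finds a cell. Let $J_j$ be in class $i$, and cut $B_j$ into $2s$ equal dyadic parts.
Fewer than $s$ parts contain a window of class $i$, since otherwise $\nu_j>s\cdot M/s^{i+1}$.
Each of the other parts lies in a single cell, and this cell is contained in $B_j$.
So the cells of length at least $|B_j|/(2s)$ cover more than half of $B_j$.

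By the order of Line~3, the copies already placed in these cells belong to jobs whose windows are contained in $B_j$.
Their total length is at most $T\lambda|B_j|/(8s)=|B_j|/8$. Hence one of these cells, say $Z$, holds at most $|Z|/4$.
The new copy has length at most $|B_j|/(8s)\leq|Z|/4$, so no cell is ever more than half full.

A block starts in the first half of its cell, and therefore it fits in the cell.
Thus $I_j\subseteq B_j$, and the intervals of one class are pairwise disjoint. After Line~6, all accepted intervals are pairwise disjoint.
No job of class $0$ is rejected, so every rejected job has $\nu_j\leq M/s$.

Finally, let $J_j$ be in class $i'$, fix $t_{i'}$ and $u_{i'}$, and consider a non-empty class $i<i'$.
The window $B_j$ lies in one cell $Z$ of class $i$, and $|I_j|\leq|Z|/(8s)$.
Let $P$ be the length of the block of class $i$ in $Z$. It depends only on $t_i$, and $\Ex[P]\leq|Z|/(2T)$.
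The block meets $I_j$ only if its start lies in a certain interval of length $P+|I_j|$.
Given $t_i$, this happens for at most $1+2s(P+|I_j|)/|Z|$ of the $s$ values of $u_i$.
So class $i$ meets $I_j$ with probability at most
\[
\frac1s+\frac{2\,\Ex[P]}{|Z|}+\frac{2|I_j|}{|Z|}\ \leq\ \frac1s+\frac1T+\frac1{4s}\ \leq\ \frac3T .
\]
As $\nu_j\geq1$, there are $i'\leq\log_sM$ smaller classes, and the union bound completes the proof.
\end{proof}

Every cell other than $[0,1)$ is a half of a dyadic interval that contains a window.
Hence the running time is polynomial in the input size and $T$.

To use several processors side by side, we need to split a set of jobs evenly.
A window is \emph{inner} if it neither starts at $0$ nor ends at $1$.

\begin{proposition}\label{prop:split}
Let $X$ be an $m$-light set in which at most $n_0$ jobs have inner windows, and let $1\leq h\leq m$ be an integer.
In polynomial time, $X$ can be partitioned into $h$ groups, each of which is $(3m/h)$-light and has width at most $2n_0/h+3$.
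\end{proposition}
\begin{proof}
Consider the jobs in non-decreasing order of $|B_j|$. Add $J_j$ to a group that satisfies two conditions:
its jobs with windows in $B_j$ have total size at most $2m|B_j|/h$, and it has at most $2n_0/h$ jobs with inner windows.
Each condition fails for fewer than $h/2$ groups, so such a group exists.

Let $B$ be a window that occurs in a group. When the last job with window $B$ joins this group, all its jobs with windows in $B$ are present.
So their total size is at most $(2m/h+1)|B|\leq3m|B|/h$.
Summing over the maximal windows of the group inside a dyadic interval proves lightness.
A group has at most $2n_0/h+1$ jobs with inner windows, and a family of disjoint windows has at most two members that are not inner. This bounds the width.
\end{proof}

\section{Instances with Few Inner Jobs}
\label{section:cascade}

Consider an instance $\I$ together with an interval, its \emph{horizon}, that contains all active intervals.
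After rescaling time, the horizon is $[0,1)$. A job is \emph{inner} if $r_j>0$ and $d_j<1$.
In this section we assume that there are at most $mN$ inner jobs. The number of other jobs and the works are arbitrary.

Let $e_j$ be the execution time of $J_j$ in an optimal preemptive schedule $\Spr$.
We give $J_j$ the size $p_j=e_j/8$ and a dyadic window $B_j\subseteq A_j$ with $|A_j|/4<|B_j|\leq|A_j|/2$.
If the job is not inner, then we choose a window that is not inner. Clearly $p_j\leq|B_j|$.
If $B_j$ is contained in a dyadic interval $I$, then $A_j$ lies in the interval of length $7|I|$ with the same center as $I$.
The total execution time of these jobs in $\Spr$ is thus at most $7m|I|$, and so the set of all jobs is $m$-light.

\algo{Cascade} works in rounds $c=0,\ldots,R-1$. Round $c$ receives the jobs rejected so far and uses $h_c$ new processors.
The parameters are listed in Table~\ref{tbl:parameters}. In both of its cases, we let $K=6\cdot4^{\beta}$ and
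\[
\lambda_c=2^c\Lambda,\qquad T_c=\text{the smallest power of two that is at least } KDa^{\gamma^c},\qquad s_c=\lambda_cT_c .
\]

\begin{table}[htb]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & Few processors: $m<2\log_\gamma\log N$ & Many processors: $m\geq2\log_\gamma\log N$\\
\hline\hline
$R$ & $m$ & $\lceil m/2\rceil$\\
$h_c$ & $1$ & $\lceil m/2^{c+2}\rceil$\\
$\Lambda$ & $2^{\lceil\log m\rceil}$ & $16$\\
$M$ & $2mN$ & $9N$\\
$a$ & $M^{\theta_m/\beta}$ & $M^{1/\gamma^{R-1}}$\\
$D$ & $\min\{\beta/\theta_m,\ 2\log M/\log\log M\}$ & $2\log M/\log\log M$\\
$M_c$ & $M/(s_0\cdots s_{c-1})$ & $2^cM$\\
\hline
\end{tabular}
\caption{The parameters of \algo{Cascade}.}
\label{tbl:parameters}
\end{center}
\end{table}

\begin{algorithm}[h!]
\algo{Cascade($\I$)}
\begin{algorithmic}[1]
\STATE Compute $\Spr$, the sizes $p_j$ and the windows $B_j$; let $X$ be the set of all jobs;
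\FOR {$c=0$ to $R-1$}
\STATE Partition $X$ into $h_c$ groups by Proposition~\ref{prop:split};
\STATE For every non-empty group $Y$, run \algo{Sieve($Y,\lambda_c,T_c,M_c$)} on a new processor;
\STATE Replace $X$ by the set of jobs rejected in this round;
\ENDFOR
\RETURN the schedules of all processors;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cascade}
If $\I$ has at most $mN$ inner jobs, then \algo{Cascade} returns a non-preemptive schedule of all jobs on $m$ processors with expected energy
\[
O\big(\min\{m\gamma^m,\log N\}^{\beta}\,N^{\theta_m}\big)\cdot\Epr(\I).
\]
If in addition $m\geq2\log_\gamma\log N$, then the expected energy is $O\big((\log N/\log\log N)^{\beta}\big)\cdot\Epr(\I)$.
\end{theorem}
\begin{proof}
We first check that the calls of \algo{Sieve} are valid and that no job is left over.

With few processors, each of the $m$ rounds has a single group, which is $m$-light and hence $\lambda_c$-light.
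Its width is at most $mN+2\leq M$ in round $0$. By Theorem~\ref{thm:sieve}, it is at most $M_c$ in round $c$.
By~(\ref{eqn:sum}), we have $s_0\cdots s_{m-1}>a^{\beta/\theta_m}=M$.
So the set remaining after the last round has width less than $1$, and it is empty.

With many processors, we have $\sum_ch_c<m/2+R\leq m+1/2$, so at most $m$ processors are used.
By Proposition~\ref{prop:split}, a group of round $c$ is $(12\cdot2^c)$-light, hence $\lambda_c$-light, and its width is at most $8\cdot2^cN+3\leq M_c$.
In the last round we have $s_{R-1}>2^{R-1}a^{\gamma^{R-1}}=M_{R-1}$, so this round rejects no job.

Next, we bound the energy in both cases at once. We have $a\geq1$, $D\geq1$ and $(Da)^D\geq M$.
Indeed, if $D=\beta/\theta_m$ in the first case, then $a^D=M$.
Otherwise $D=2\log M/\log\log M\geq\sqrt{\log M}$, and so $D^D\geq M$.
As $s_c\geq2^cDa$, it follows that $s_c^D\geq2^cM\geq M_c$.
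By Theorem~\ref{thm:sieve}, whatever happened in the earlier rounds, a job that enters round $c$ is rejected with probability at most
\[
\pi_c=\frac{3D}{T_c}\leq\frac{3}{Ka^{\gamma^c}} .
\]
On the other hand, $\gamma^{c+1}-\gamma^c=\gamma^c/\beta$, and therefore
\[
\Big(\frac{s_{c+1}}{s_c}\Big)^{\beta}=\Big(\frac{2T_{c+1}}{T_c}\Big)^{\beta}\leq4^{\beta}a^{\gamma^c}.
\]
By the choice of $K$, these two inequalities give $\pi_cs_{c+1}^{\beta}\leq\frac12s_c^{\beta}$.

A job accepted in round $c$ runs for a time $e_j/(64s_c)$.
So the expected energy of each job, divided by its energy in $\Spr$, is at most
\begin{equation}\label{eqn:energy}
\sum_{c=0}^{R-1}\pi_0\cdots\pi_{c-1}\,(64s_c)^{\beta}\ \leq\ (64s_0)^{\beta}\sum_{c\geq0}2^{-c}\ =\ O\big((\Lambda Da)^{\beta}\big).
\end{equation}

It remains to evaluate~(\ref{eqn:energy}).
With few processors, (\ref{eqn:sum}) and $2m\leq2^m$ give $a^{\beta}=(2mN)^{\theta_m}\leq2^{\beta}N^{\theta_m}$.
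Moreover, $\Lambda D\leq2m\beta\gamma^m$. Since $m=O(\log\log N)$ and $D=O(\log N/\log\log N)$, we also have $\Lambda D=O(\log N)$.

With many processors, we have $\gamma^R\geq\log N$ and $\log M\leq2\log N$, so $\log a\leq2\gamma$.
Hence $\Lambda Da=O(\log N/\log\log N)$. This gives the second bound of the theorem.
It also gives the first one, because $\gamma^m\geq\log N$ in this case.
\end{proof}

\section{General Instances}
\label{section:general}

If $n\leq mN$, then Theorem~\ref{thm:cascade} applies to the whole instance.
Otherwise the definition of $N$ gives $\Delta\leq N$.
We then cut time into segments and confine each job to one of them.
The cuts generalize the greedy partition used for agreeable instances in \cite{BLN12}, where a segment ends as soon as it contains one active interval.

Let $\tau_0=\min_jr_j$. As long as $\tau_{\ell-1}<\max_jd_j$, let $\tau_\ell$ be the smallest $t$ such that $[\tau_{\ell-1},t)$
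contains the active intervals of at least $mN$ jobs. If there is no such $t$, let $\tau_\ell=\max_jd_j$.
The \emph{segments} are the intervals $S_\ell=[\tau_{\ell-1},\tau_\ell)$.

Fix an optimal preemptive schedule $\Spr$.
The first and the last segment met by $A_j$ are the \emph{end segments} of $J_j$, and those between them are its \emph{middle segments}.
A job is \emph{spanning} if $\Spr$ executes less than a third of it in each of its end segments.

To place the spanning jobs, we use the rounding theorem of Lenstra, Shmoys and Tardos~\cite{Lenstra90} in the following form.
A fractional assignment of weighted items to bins can be turned in polynomial time into an integral one that uses only pairs from its support,
and in which the load of each bin grows by at most the largest weight.

\begin{algorithm}[h!]
\algo{Gen($\I$)}
\begin{algorithmic}[1]
\IF {$n\leq mN$}
\RETURN the schedule of \algo{Cascade($\I$)};
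\ENDIF
\STATE Compute $\Spr$ and the segments;
\STATE Assign each non-spanning job to an end segment in which $\Spr$ executes at least a third of it;
\STATE Distribute each spanning job over its middle segments, in proportion to the amounts executed there by $\Spr$,
       and round this fractional assignment with the works as weights;
\FOR {each segment $S_\ell$}
\STATE Let $\I_\ell$ have horizon $S_\ell$ and consist of the jobs assigned to $S_\ell$, with active intervals $A_j\cap S_\ell$;
\STATE Run \algo{Cascade($\I_\ell$)};
\ENDFOR
\RETURN the union of the resulting schedules;
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:segments}
If $n>mN$, then every $\I_\ell$ has fewer than $mN$ inner jobs, and
\[
\sum_\ell\Epr(\I_\ell)\leq2^{\beta}(3^{\beta}+4^{\alpha})\,\Epr(\I).
\]
\end{proposition}
\begin{proof}
The original active interval of an inner job of $\I_\ell$ lies in $S_\ell$ and ends before $\tau_\ell$.
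By the choice of $\tau_\ell$, there are fewer than $mN$ such jobs.

For each segment, we build two preemptive schedules on $m$ processors.
In the first one, the non-spanning jobs assigned to $S_\ell$ keep the pieces that $\Spr$ gives them in $S_\ell$, and they run at most three times faster.
Over all segments, this costs at most $3^{\beta}\Epr(\I)$.

The second schedule contains the spanning jobs assigned to $S_\ell$, if there are any.
Then $S_\ell$ is not the last segment, so it contains the active intervals of at least $mN$ jobs of $\I$.
Let $W_\ell$ be the total work that $\Spr$ executes during $S_\ell$. As $\Delta\leq N$, we have $W_\ell\geq mNw_{\min}\geq mw_{\max}$.
More than a third of each spanning job is executed in its middle segments, so the fractional load of $S_\ell$ is at most $3W_\ell$.
After the rounding, its load is at most $3W_\ell+w_{\max}\leq4W_\ell$.

All these jobs are active throughout $S_\ell$, and each has work at most $W_\ell/m$.
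By McNaughton's rule, they can be executed at the common speed $4W_\ell/(m|S_\ell|)$.
This costs at most $4^{\alpha}W_\ell^{\alpha}/(m|S_\ell|)^{\beta}$, which by convexity is at most $4^{\alpha}$ times the energy that $\Spr$ consumes during $S_\ell$.

To merge the two schedules, cut $S_\ell$ whenever a piece of either one starts or ends.
Give one half of every resulting interval to each schedule, at double speed. This multiplies the energy by $2^{\beta}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
The lower bounds are Proposition~\ref{prop:wide} and Theorem~\ref{thm:lower}.
The segments are disjoint, so \algo{Gen} returns a feasible schedule.
Its expected energy satisfies the three upper bounds by Theorem~\ref{thm:cascade} and Proposition~\ref{prop:segments}.
For the running time, we take $n$ to be the number of jobs.
We may assume that $m\leq n$, since otherwise it is optimal to give every job its own processor.
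Then $T_c\leq2KDM$ and $\log\lambda_c$ are polynomial in $n$, and all steps take polynomial time.
\hfill\rule{2mm}{2mm}

\section{Near-optimal Schedules on Many Processors}
\label{section:many}

We now prove Theorem~\ref{thm:scheme}. By Proposition~\ref{prop:wide}, the preemptive optimum is too weak a lower bound for this purpose.
We use instead an interval-indexed linear program and round it at random, following \cite{BKLLS13,BLL14}.

Let $\delta\in(0,1/6]$. We discretize time in the manner of \cite{Huang14}.
The release dates and deadlines cut time into elementary intervals, and we cut each of them into $2\lceil n/\delta\rceil$ equal \emph{slots}.
For every job $J_j$ and every non-empty interval $I\subseteq A_j$ made of slots, we have a variable $x_{j,I}\geq0$. The program is
\[
\min\ \sum_{j,I}x_{j,I}\frac{w_j^{\alpha}}{|I|^{\beta}}\qquad\text{subject to}\qquad
\sum_Ix_{j,I}=1\ \text{ for each job},\qquad\sum_{j,\,I\supseteq\sigma}x_{j,I}\leq m\ \text{ for each slot }\sigma .
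\]
Let $\mathit{LP}$ be its optimal value, and let $\mathit{LP}_j$ be the contribution of $J_j$ to it.

We claim that $\mathit{LP}\leq(1-\delta)^{-\beta}E^*(\I)$.
Take an optimal non-preemptive schedule, and consider the at most $n$ pieces that one processor executes in one elementary interval.
A piece that fills this interval is kept.
Otherwise, multiply each length by $1-\delta$ and round it up to a whole number of slots. The pieces still fit.
We place them on slot boundaries in their original order, so that a piece which touched an end of the elementary interval still does.
Every job remains contiguous and keeps at least a fraction $1-\delta$ of its execution time, which proves the claim.

\begin{algorithm}[h!]
\algo{Round($\I,\delta$)}
\begin{algorithmic}[1]
\STATE Compute an optimal solution $x$ of the linear program, and let $m'=\lceil\delta m\rceil$;
\STATE Independently for each job $J_j$, choose $I_j=I$ with probability $x_{j,I}$;
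       then, with probability $6\delta$, replace $I_j$ by one of its two halves, chosen uniformly;
\STATE Reject $J_j$ if the left endpoint of $I_j$ lies in at least $m-m'$ of the other chosen intervals;
\STATE Execute every accepted job $J_j$ during $I_j$, using $m-m'$ processors;
\STATE Schedule the rejected jobs on the other $m'$ processors with \algo{Gen};
\RETURN the union of the two schedules;
\end{algorithmic}
\end{algorithm}

\noindent{\bf Proof of Theorem~\ref{thm:scheme}.}
We take $\delta$ to be a sufficiently small constant multiple of $\eps$.
By choosing $C$ large, we then have $m\geq C'\delta^{-2}\log(\delta^{-1}\log N)$ for any desired constant $C'$.
In particular, we may assume that $m'\leq2\delta m$ and $m'\geq2\log_\gamma\log(N/\delta)$.

Among the accepted intervals that contain a given time, consider one with the latest left endpoint. All the others contain this endpoint.
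So at most $m-m'$ accepted intervals share a point, and Line~4 can be carried out greedily.
The expected energy of the accepted jobs is at most $(1+6\delta\,2^{\beta})\mathit{LP}$.

Because of the halving, the expected number of chosen intervals that contain a fixed time is at most $(1-3\delta)m$.
Once $I_j$ is fixed, the number of other intervals that contain its left endpoint is a sum of independent indicator variables.
Since $m-m'\geq(1-2\delta)m$, the job is rejected only if this sum exceeds its mean by at least $\delta m$.
By Bernstein's inequality, this has probability at most $e^{-\delta^2m/2}$.

Now let every job $J_j$ run for a fraction $\delta\sum_{I\supseteq\sigma}x_{j,I}$ of each slot $\sigma$.
By McNaughton's rule, this defines a preemptive schedule on $m'$ processors.
It executes $J_j$ for a time $\delta\sum_Ix_{j,I}|I|$, so by Jensen's inequality $J_j$ consumes at most $\delta^{-\beta}\mathit{LP}_j$.
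Hence the preemptive optimum of the rejected jobs on $m'$ processors has expectation at most $\delta^{-\beta}e^{-\delta^2m/2}\mathit{LP}$.

The parameter $N$ of the instance in Line~5 is at most $N/\delta$, so Theorem~\ref{thm:main}(c) applies to it.
The expected energy of the rejected jobs is therefore
\[
O\Big(\big(\delta^{-1}\log(N/\delta)\big)^{\beta}e^{-\delta^2m/2}\Big)\cdot\mathit{LP},
\]
which is at most $\delta\cdot\mathit{LP}$ if $C'$ is large enough.
In total, the expected energy is $(1+O(\delta))\mathit{LP}\leq(1+\eps)E^*(\I)$.
\hfill\rule{2mm}{2mm}\medskip

Any rounding of this linear program that loses only a constant factor needs $\Omega(\log\log N)$ processors.
To see this, take the instance $\I_0$ from the proof of Theorem~\ref{thm:lower} with $D=1$.
At most $m+1$ of its jobs are active at any time, and the midpoint of every active interval is a slot boundary.
Giving weight $1/2$ to each half of every active interval is thus a feasible solution, and its value is at most $2^{\alpha}$.
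So the integrality gap is $\Omega(N^{\theta_m})$, which is unbounded when $\log_\gamma\log N-m$ tends to infinity.
Theorem~\ref{thm:scheme} says nothing about the approximability of the problem in that range.

\end{document}
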